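\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\bone}{\bm 1}
\newcommand{\bY}{\bm Y}
\newcommand{\bU}{\bm U}
\newcommand{\bmu}{\bm\mu}
\newcommand{\bSigma}{\bm\Sigma}
\newcommand{\beps}{\bm\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\HCAL}{\widehat H_{\mathrm{CAL}}}
\newcommand{\HCF}{\widehat H_{\mathrm{CF}}}

\title{Calibrated Estimation of the Hurst Exponent:\\ Global Identification and Optimal Rates under Outliers and Jumps}
\author{Claude}
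\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calibrated wavelet estimators recover the Hurst exponent $H$ of fractional Brownian motion (fBm) by matching the logscale diagram to its finite-sample mean. The limit theorem of Lakmini and Vidakovic postulates that the diagram is asymptotically normal and identifies $H$, and it covers only uncontaminated data. We prove that, for every Daubechies wavelet with at least two vanishing moments, each local slope of the diagram of sampled fBm increases with $H$ strictly faster than the ideal slope $2H+1$. When the regression weights average local slopes, as all weighted least squares weights do, this yields existence, uniqueness and asymptotic normality of the calibrated root with no further hypothesis. One scoring step attains a variance no larger than that of the earlier theorem.

We then add independent and identically distributed outliers and jumps with arbitrary unknown laws. A closed-form estimator remains $\sqrt N$-consistent, without any moment condition. If the jump probability is at most $p$, and both contamination probabilities are bounded away from one, the minimax error is of exact order $N^{-1/2}+N^{-1/4}\{p/\log(e+p\sqrt N)\}^{1/2}$. Outliers cost nothing in rate, and jumps are costly only near $H=1/2$.
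\end{abstract}

%======================================================================
\section{Introduction}
%======================================================================

The Hurst exponent $H\in(0,1)$ of fractional Brownian motion (fBm) is commonly read from the slope of a wavelet logscale diagram (Abry and Veitch, 1998). For sampled data the diagram is curved at the fine levels, which hold most of the coefficients. Semiparametric theory avoids these levels and accepts a rate slower than $N^{-1/2}$; see Moulines et al.\ (2007) and, for robust ordinates, Kouamo et al.\ (2013). Dilated filters obey an exact power law (Coeurjolly, 2008), but they are not the filters of the discrete wavelet transform.

Lakmini and Vidakovic (2026) keep the fine levels and account for the curvature by indirect inference (Gouri\'eroux et al., 1993), in the spirit of the method of wavelet moments (Guerrier et al., 2013). Their estimator solves
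\begin{equation}\label{eq:G}
G_N(h)=q_N(h)\{\bY-\bmu_N(h)\}=0,
\end{equation}
where $\bY$ collects their Log-Energy with Adaptive Floor (LEAF) ordinates, $\bmu_N(h)$ is its mean under fBm, and $q_N(h)$ is a slope vector. Their main theorem (Theorem~3 there) states that the root is unique and asymptotically normal. It leaves two questions open.

The first is whether its hypotheses hold. The theorem assumes a central limit theorem for $\bY$, uniform smoothness of the mean and covariance, global identification, and positive sensitivity to $H$. Asymptotic normality of a LEAF ordinate is proved there only for independent coefficients. For log-energies, Vidakovic (2026, Theorem~7) proves a central limit theorem under fBm, but identification, sensitivity and nonsingularity are again hypotheses, checked numerically on a grid.

The second is whether calibration can survive contamination. In the simulations of Lakmini and Vidakovic a median pilot reduces the damage done by additive outliers, but the error still grows with their frequency, and under jumps all ordinates fail at $H=0.2$. Achard and Coeurjolly (2010) remove white or Brownian noise by differencing empirical variances across dilations. Mies and Podolskij (2022) separate the components of a parametric sum of fractional stable motions by varying the lag in their characteristic functions. We combine these two ideas to remove contamination whose law is wholly unknown. Optimal rates in noise (Gloter and Hoffmann, 2007; Szymanski, 2022) and jump-robust inference (Bibinger and Sonntag, 2023) have been studied as the sampling step tends to zero. Here the step is fixed, so a positive fraction of the increments may contain jumps of the same size as the signal.

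\subsection{Contributions}

Our first contribution is an unconditional version of the root theorem. If $m_j(h)$ is the base-two logarithm of the level-$j$ variance of sampled fBm, we prove that
$$
m_{j+1}'(h)-m_j'(h)>2\qquad\text{for all } j\ge1\text{ and } 0<h<1
$$
(Theorem~\ref{thm:mono}). We also establish the limit theory of LEAF ordinates under fBm, including dependence, boundary coefficients and the estimated pilot (Theorem~\ref{thm:ord}). Together these give a unique and asymptotically normal root, for fixed least squares weights and for covariance weights under a sign constraint (Theorem~\ref{thm:root}). With fixed weights and large $N$, the root is at least as close to $H$ as the oracle estimator on every path. A scoring step is asymptotically at least as accurate as the estimator of the earlier theorem.

The second contribution carries these conclusions over to contaminated data. We introduce an ordinate in which outliers add a constant and jumps add a multiple of $2^j$, whatever their laws. Both terms then cancel exactly from the estimating equation, and its explicit root is $\sqrt N$-consistent (Theorem~\ref{thm:cf}).

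The third is the exact minimax rate under this contamination, as a function of $N$, of the jump probability $p$ and of $|H-\frac12|$ (Theorem~\ref{thm:minimax}). The rate involves $p/\log(e+p\sqrt N)$, a quantity known from variance estimation for independent Gaussian data with sparse shifts (Comminges et al., 2021; Kotekal and Gao, 2024). The Fourier methods behind it go back to Cai and Jin (2010), among others; see also Jacod and Reiss (2014). Its interaction with the distance from $H$ to $\frac12$ produces the rate $N^{-1/4}(\log N)^{-1/2}$ for fixed $p>0$.

Section~\ref{sec:setup} describes the model and the ordinates. Section~\ref{sec:prop} studies the logscale diagram, Section~\ref{sec:cal} the calibrated root, and Section~\ref{sec:robust} contaminated data. Section~\ref{sec:disc} states the limits of the results. The longer proofs are collected in the Appendix.

%======================================================================
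\section{Setting and ordinates}
\label{sec:setup}
%======================================================================

We begin with the spectrum of sampled fBm and the wavelets we allow, and then recall the LEAF ordinate. Throughout, $\cH=[h_-,h_+]$ with arbitrary $0<h_-<\frac12<h_+<1$. Positive constants $c,C$ may change from line to line and do not depend on $N$ or on $h\in\cH$.

\subsection{Sampled fBm and its wavelet coefficients}

Until Section~\ref{sec:robust} the data are $X_t=\sigma B_H(t)$, $t=1,\dots,N$. With respect to $d\omega/2\pi$ on $[-\pi,\pi]$, the increments of $B_h$ have spectral density
$$
f_h(\omega)=\Gamma(2h+1)\sin(\pi h)\,|1-e^{i\omega}|^2F_{2h+1}(\omega),
\qquad
F_\beta(\omega)=\sum_{k\in\mathbb Z}|\omega+2\pi k|^{-\beta}.
$$
In particular $f_{1/2}\equiv1$. With $\ell(\omega)=1+|\log|\omega||$, separating the term $k=0$ gives, uniformly on $\cH$,
\begin{equation}\label{eq:spec}
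f_h(\omega)\asymp|\omega|^{1-2h},\qquad |\partial_h^rf_h|\le C\ell^rf_h\quad(r=1,2).
\end{equation}

Let $2M(\omega)$ be the squared gain of a finite real orthonormal low-pass filter, so that $M(\omega)+M(\pi-\omega)=1$. The squared gain $W_j$ of the level-$j$ wavelet filter satisfies
$$
W_1=2(1-M),\qquad W_{j+1}(\omega)=2M(\omega)W_j(2\omega).
$$
We use fixed levels $j_1<\dots<j_K$, $K\ge2$, with $n_j$ coefficients $d_{j,k}$ at level $j$.

\begin{assumption}[Wavelet and boundary rule]\label{ass:w}
The wavelet has at least two vanishing moments, and $M$ is strictly decreasing on $[0,\pi]$. Level $j$ contains $2^{-j}N+O(1)$ consecutive interior coefficients and $O(1)$ boundary coefficients. Each boundary coefficient is a linear combination of increments whose weights have bounded absolute sum.
\end{assumption}

This assumption concerns only the design of the transform. Daubechies filters and symlets with $L\ge2$ vanishing moments satisfy it, since for them $M'(\omega)$ is a negative multiple of $\sin^{2L-1}\omega$ (Daubechies, 1992). Boundary coefficients may be discarded or computed by symmetric extension, which is local and reproduces constants. Assumption~\ref{ass:w} is in force in Sections~\ref{sec:prop} and~\ref{sec:cal}.

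Let $\sigma_j^2(h)$ be the variance of an interior coefficient of $B_h$, let $m_j(h)=\log_2\sigma_j^2(h)$, and let $\bm m(h)$ be the vector of these values over the fitted levels.

We need two facts about covariances. Two finite filters $g,g'$ with two vanishing moments, applied to $B_h$ at time distance $k$, have covariance $\gamma_h(k)=-\frac12\sum_{a,b}g_ag'_b|k+a-b|^{2h}$. A fourth-order Taylor expansion gives
\begin{equation}\label{eq:decay}
|\gamma_h(k)|+|\partial_h\gamma_h(k)|\le C(1+|k|)^{-2},\qquad h\in\cH .
\end{equation}
Also, the interior filters are orthonormal and $F_\beta\ge\pi^{-\beta}$. Hence the covariance matrix $\Gamma_{\rm int}$ of all interior coefficients satisfies
\begin{equation}\label{eq:lower}
\Gamma_{\rm int}\ge cI .
\end{equation}

\subsection{LEAF ordinates and slope vectors}

The following definitions, and the influence function, are those of Lakmini and Vidakovic (2026). Let $\Phi_1$ be the $\chi_1^2$ distribution function and $\nu$ its median. The pilot $\widehat\sigma_j^2$ is either the mean of the $d_{j,k}^2$ or their median divided by $\nu$. For a fixed floor $0<\lambda<\infty$,
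$$
Y_j=\frac1{n_j}\sum_k\log_2(d_{j,k}^2+\lambda\widehat\sigma_j^2).
$$
For $Z\sim N(0,1)$ put $b=\E\log_2(Z^2+\lambda)$, $w=\E\{\lambda/(Z^2+\lambda)\}$ and
$$
\IF(z)=\log_2(z^2+\lambda)-b+\frac{w\,\phi(z)}{\log2},
$$
where $\phi(z)=z^2-1$ for the mean pilot and $\phi(z)=(\frac12-\mathbf 1\{z^2\le\nu\})/\{\nu\Phi_1'(\nu)\}$ for the median pilot. We also allow $\lambda=\infty$, meaning $Y_j=\log_2\widehat\sigma_j^2$, $b=0$ and $\IF=\phi/\log2$. This covers the log-energy and log-median ordinates.

A change of $\sigma$ adds a multiple of $\bone$ to $\bY$ and leaves the estimators below unchanged, so we take $\sigma=1$. The mean and covariance of $\bY$ under $B_h$ are $\bmu_N(h)$ and $\bSigma_N(h)$.

\begin{definition}[Averaging slope vectors]
The set $\cQ$ consists of the row vectors $q$ such that
$$
q\bm y=\sum_{k=1}^{K-1}\pi_k\,\frac{y_{j_{k+1}}-y_{j_k}}{j_{k+1}-j_k}
\quad\text{for all }\bm y,\qquad\text{with }\pi_k\ge0,\quad\sum_k\pi_k=1 .
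$$
\end{definition}

Every weighted least squares slope with positive weights belongs to $\cQ$, including the Abry--Veitch slope. Indeed, its entries sum to zero and change sign once, so their tail sums are nonnegative, and summation by parts gives the required form.

%======================================================================
\section{Properties of the logscale diagram}
\label{sec:prop}
%======================================================================

Identification rests on an exact inequality for the level variances, which we prove first. We then show that the finite-sample mean of the ordinates inherits it.

\subsection{Monotonicity of the local slopes}

\begin{lemma}[Monotone likelihood ratio of the aliased spectrum]\label{lem:mlr}
For $\beta>1$, both $\log F_\beta$ and $\partial_\beta\log F_\beta$ are strictly decreasing on $(0,\pi)$.
\end{lemma}

\begin{proof}
Insert $y^{-\beta}=\Gamma(\beta)^{-1}\int_0^\infty t^{\beta-1}e^{-ty}dt$ and sum two geometric series:
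$$
F_\beta(\omega)=\frac1{\Gamma(\beta)}\int_0^\infty t^{\beta-1}\,\frac{\cosh\{t(\pi-\omega)\}}{\sinh(\pi t)}\,dt .
$$
Let $T$ have density proportional to the integrand, and let $g(t)=t\tanh\{t(\pi-\omega)\}$. Then $\partial_\omega\log F_\beta=-\E g(T)<0$. Moreover $\partial_\beta\partial_\omega\log F_\beta=-\Cov\{g(T),\log T\}<0$, because $g$ and $\log$ are strictly increasing.
\end{proof}

\begin{theorem}[Global identification]\label{thm:mono}
For every $j\ge1$ and $h\in(0,1)$,
$$
2h<m_{j+1}(h)-m_j(h)<2h+1
\qquad\text{and}\qquad
m_{j+1}'(h)-m_j'(h)>2 .
$$
\end{theorem}

\begin{proof}
Let $\beta=2h+1$. Up to a factor free of $j$, $\sigma_j^2$ equals $I_j=\int_0^\pi W_jF_\beta$. In $I_{j+1}$ substitute $\omega=\theta/2$ on $(0,\pi/2)$ and $\omega=\pi-\theta/2$ on $(\pi/2,\pi)$. This gives
$$
I_{j+1}=\int_0^\pi W_j(\theta)\left[M(\theta/2)F_\beta(\theta/2)+\{1-M(\theta/2)\}F_\beta(\pi-\theta/2)\right]d\theta .
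$$
The definition of $F_\beta$ implies $F_\beta(\theta/2)+F_\beta(\pi-\theta/2)=2^\beta F_\beta(\theta)$. The bracket therefore equals $2^\beta F_\beta(\theta)R_\beta(\theta)$, where
$$
R_\beta(\theta)=\frac12+\left\{M(\theta/2)-\frac12\right\}\tanh\left\{\frac12\log\frac{F_\beta(\theta/2)}{F_\beta(\pi-\theta/2)}\right\}.
$$
If $\Theta$ has density $W_jF_\beta/I_j$ on $(0,\pi)$, we obtain
$$
m_{j+1}-m_j=\beta+\log_2\E R_\beta(\Theta).
$$
The factor $M(\theta/2)-\frac12$ lies in $(0,\frac12)$ and decreases in $\theta$. By Lemma~\ref{lem:mlr}, the hyperbolic tangent lies in $(0,1)$, decreases in $\theta$, and has a positive derivative in $\beta$. Thus $\frac12<R_\beta<1$, which proves the first claim.

Since $W_j(\theta)=O(\theta^4)$, we may differentiate under the integral:
$$
\frac{d}{d\beta}\E R_\beta(\Theta)=\E\,\partial_\beta R_\beta(\Theta)+\Cov\{R_\beta(\Theta),\partial_\beta\log F_\beta(\Theta)\}.
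$$
The first term is positive. The second is the covariance of two decreasing functions of $\Theta$, so it is nonnegative. As $d\beta/dh=2$, the second claim follows.
\end{proof}

\begin{remark}[Sign of the structural bias]
For $q\in\cQ$, the uncalibrated exponent $\frac12\{q\bm m(H)-1\}$ is always below $H$, and the gap strictly shrinks as $H$ grows. This proves, for interior coefficients, the pattern that Lakmini and Vidakovic observed by simulation.
\end{remark}

\subsection{Limit theory under dependence}

\begin{theorem}[LEAF ordinates under fBm]\label{thm:ord}
For either pilot and $0<\lambda\le\infty$, there is a continuous positive definite matrix function $V$ on $\cH$ such that, uniformly in $h\in\cH$,
\begin{gather*}
\bmu_N(h)=\bm m(h)+b\bone+o(N^{-1/2}),\qquad \bmu_N'(h)\to\bm m'(h),\\
N\bSigma_N(h)\to V(h),\qquad N\bSigma_N'(h)=o(N^{1/2}).
\end{gather*}
For each true exponent $H\in\cH$, $\sqrt N\{\bY-\bmu_N(H)\}\Rightarrow N_K(0,V(H))$.
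\end{theorem}

The derivatives need care because the median pilot is not smooth. We write them as covariances with the Gaussian score. The score has size $O(\sqrt N)$, so a remainder of size $o(N^{-1/2})$ in the ordinate does not affect the limit of $\bmu_N'$.

%======================================================================
\section{Calibrated estimation without identification assumptions}
\label{sec:cal}
%======================================================================

We now solve \eqref{eq:G} with either of two kinds of weights. \emph{Fixed weights} are a convergent sequence $q_N\in\cQ$ that does not depend on $h$. The Abry--Veitch weights are an example, and they give the mean-only estimator that Lakmini and Vidakovic recommend as a default. \emph{Covariance weights} $q_N(h)$ minimize $q\bSigma_N(h)q^\top$ over $\cQ$. They equal the generalized least squares (GLS) weights whenever those belong to $\cQ$. Write
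$$
\beps_N=\bY-\bmu_N(H),\qquad s_N(h)=\tfrac12q_N(h)\bmu_N'(h).
$$

\begin{theorem}[Unconditional first-order representation]\label{thm:root}
Let $H$ be interior to $\cH$. For either pilot, any $0<\lambda\le\infty$ and either kind of weights, the following hold.

(a) There is $N_0$, not depending on $H$, such that for $N\ge N_0$ we have $s_N>1$ on $\cH$, and every root $\widehat h\in\cH$ of \eqref{eq:G} satisfies
$$
|\widehat h-H|\le\tfrac12|q_N(\widehat h)\beps_N| .
$$
With fixed weights and $N\ge N_0$, no data set gives more than one root in $\cH$.

(b) With probability tending to one there is exactly one root $\HCAL$ in $\cH$, and
$$
\HCAL-H=\frac{q_N(H)\beps_N}{2s_N(H)}+o_p(N^{-1/2}).
$$
The limits $q=\lim q_N(H)$ and $s=\lim s_N(H)$ exist, $s>1$, and $\sqrt N(\HCAL-H)\Rightarrow N\{0,qV(H)q^\top/(4s^2)\}$.

(c) Let $q_N^\ast(h)$ minimize $a\bSigma_N(h)a^\top$ subject to $a\bone=0$ and $a\bmu_N'(h)=1$, and put
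$$
\widetilde H=\HCAL+q_N^\ast(\HCAL)\{\bY-\bmu_N(\HCAL)\}.
$$
Then $\sqrt N(\widetilde H-H)$ is asymptotically normal with mean zero and variance
$$
\min\left\{\frac{aV(H)a^\top}{\{a\bm m'(H)\}^2}:\ a\bone=0,\ a\bm m'(H)\ne0\right\}.
$$
\end{theorem}

For fixed weights, the bound in (a) is the absolute error of the oracle $H+\frac12q_N\beps_N$, which subtracts the exact bias at the true $H$. Estimating the bias is therefore better than knowing it.

\begin{remark}[Unconstrained GLS]\label{rem:gls}
We do not prove that the GLS weights always lie in $\cQ$, nor that their equation has a unique root when they do not. Part (c) makes this unnecessary. The limiting variance in Theorem~3 of Lakmini and Vidakovic is the ratio in (c) evaluated at the limiting GLS vector, so that of $\widetilde H$ is never larger. The weights $q_N^\ast$ are the usual optimal minimum-distance weights, used for log-energies by Vidakovic (2026).
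\end{remark}

%======================================================================
\section{Robustness to outliers and jumps}
\label{sec:robust}
%======================================================================

We now let additive outliers and jumps occur together. We construct an estimating equation that is exact for all their laws, and then determine the best possible rate. The observations are
\begin{equation}\label{eq:model}
X_t=\sigma B_H(t)+\sum_{i\le t}\xi_i+o_t,\qquad t=1,\dots,N .
\end{equation}
The jumps $(\xi_t)$ and the outliers $(o_t)$ are each independent and identically distributed, and the three components are independent. The laws of $\xi_t$ and $o_t$ are unknown, with characteristic functions $\varphi_\xi$ and $\varphi_o$. They need not be symmetric or have any finite moment.

The roots in Theorem~\ref{thm:root} are not consistent over this model. For example, with no jumps and Gaussian $o_t$, every LEAF ordinate tends to $\log_2(\sigma^2\sigma_j^2+\Var o_t)+b$. Since $\sigma_{j+1}>\sigma_j$, all local slopes are lowered, and any root stays below $H$ by a fixed amount.

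\subsection{An ordinate that separates the contamination}

For $j=0,1,2,3$, $k=2^j$ and $1\le t\le n=N-24$, define
$$
D_{j,t}=X_{t+3k}-X_{t+2k}-X_{t+k}+X_t,\qquad
\widehat\varphi_j(u)=\frac1n\sum_{t=1}^n\cos(uD_{j,t}).
$$
The filter has two vanishing moments. Put $x=4^H$ and $v=\sigma^2(1+2\cdot4^H-9^H)>0$.

\begin{lemma}[Factorization]\label{lem:fact}
The characteristic function of $D_{j,t}$ is
$$
\varphi_j(u)=\exp\left(-\tfrac12vx^ju^2\right)|\varphi_\xi(u)|^{2^{j+1}}|\varphi_o(u)|^4 .
$$
\end{lemma}

\begin{proof}
The Gaussian part has variance $v$ for $j=0$, and hence $vx^j$ by self-similarity. The coefficient contains $2^j$ jumps with each sign and two outliers with each sign.
\end{proof}

Thus $\log\varphi_j(u)$ is a linear combination of $x^j$, $2^j$ and $1$ wherever it is finite. The contrasts
$$
q_0=(2,-3,1,0),\qquad q_1=(0,2,-3,1)
$$
annihilate the last two sequences. They map $(x^j)$ to $(x-1)(x-2)$ and $x(x-1)(x-2)$, respectively.

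\begin{definition}[Characteristic-function ordinate and estimator]
Let $\widehat u>0$ solve $n^{-1}\sum_t\min(u^2D_{3,t}^2,4)=1$, and put
$$
Y_j^{\rm CF}=-\frac1{\widehat u}\int_0^{\widehat u}\log\max\{\widehat\varphi_j(u),\tfrac14\}\,du .
$$
The estimator $\HCF$ is the root of $(q_1-4^hq_0)\bY^{\rm CF}=0$, namely
$$
\HCF=\log_4\frac{q_1\bY^{\rm CF}}{q_0\bY^{\rm CF}},
$$
provided that $|q_0\bY^{\rm CF}|>N^{-1/4}$ and the ratio lies in $(1,4)$. Otherwise $\HCF=\frac12$.
\end{definition}

The estimator is scale invariant and needs no simulation. Let $u_\ast>0$ solve $\E\min(u^2D_{3,t}^2,4)=1$. Since $\cos y\ge1-\frac12\min(y^2,4)$, we have $\varphi_j\ge\varphi_3\ge\frac12$ on $[0,u_\ast]$. Hence the variables
$$
\zeta_{j,t}=\frac1{u_\ast}\int_0^{u_\ast}\left\{1-\frac{\cos(uD_{j,t})}{\varphi_j(u)}\right\}du
$$
are centered and bounded by $3$. Let $\overline{\bm\zeta}$ be the vector of their averages over $t$.

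\begin{theorem}[First-order representation under arbitrary contamination laws]\label{thm:cf}
Consider \eqref{eq:model} with any $\sigma>0$ and any laws of $\xi_t$ and $o_t$. If $H\in(0,1)$ and $H\ne\frac12$, then with probability tending to one $\HCF$ is the unique root of its equation, and
$$
\HCF-H=\frac{6\,(q_1-xq_0)\overline{\bm\zeta}}{vu_\ast^2\,x(x-1)(x-2)\log4}+o_p(N^{-1/2}).
$$
Consequently $\sqrt N(\HCF-H)$ converges to a nondegenerate normal law with mean zero. If $H=\frac12$, then $P(\HCF=\frac12)\to1$.
\end{theorem}

\subsection{The minimax rate}

The factor $x-2$ shows that the convergence in Theorem~\ref{thm:cf} is not uniform near $H=\frac12$, where the jumps scale like the signal. The next theorem determines how much of this loss is unavoidable.

Fix $\alpha\in(0,1)$. For $0\le p\le1-\alpha$, let $\mathcal P(p)$ be the set of models \eqref{eq:model} with
$$
H\in\cH,\qquad\sigma>0,\qquad P(o_t\ne0)\le1-\alpha,\qquad P(\xi_t\ne0)\le p .
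$$
With $\delta=|H-\frac12|$, define
$$
\tau_N(p)=\frac{p}{\log(e+p\sqrt N)},\qquad
r_N(H,p)=\frac1{\sqrt N}+\min\left\{\delta\,\tau_N(p),\ \frac1{\delta\sqrt N}\right\},
$$
where the minimum is zero at $\delta=0$.

\begin{theorem}[Local and global minimax rates]\label{thm:minimax}
There are $c,C>0$, depending only on $\alpha$ and $\cH$, such that the following hold for all $N\ge25$ and $0\le p\le1-\alpha$.

(a) There is an estimator $\widehat H$, depending on $\alpha$, $p$ and $\cH$, with $\{\E(\widehat H-H)^2\}^{1/2}\le Cr_N(H,p)$ for every model in $\mathcal P(p)$.

(b) For every $H_0\in\cH$, $\mathcal P(p)$ contains two models without outliers whose exponents $H_0$ and $H_1$ satisfy
$$
c\,r_N(H_0,p)\le|H_1-H_0|\le\tfrac12r_N(H_0,p),
$$
and whose laws are within total variation distance $\frac12$. Under one of them, any given estimator errs by at least $\frac12|H_1-H_0|$ with probability at least $\frac14$.

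(c) Consequently,
$$
\inf_{\widehat H}\sup_{\mathcal P(p)}\{\E(\widehat H-H)^2\}^{1/2}\asymp N^{-1/2}+N^{-1/4}\sqrt{\tau_N(p)} .
$$
\end{theorem}

For $p=0$ the rate is $N^{-1/2}$ throughout $\cH$, even if $99\%$ of the observations carry outliers. The same rate holds for every $p$ when $H$ stays away from $\frac12$. For fixed $p>0$ the worst-case error is of order $N^{-1/4}(\log N)^{-1/2}$, and it occurs at distance of order $N^{-1/4}(\log N)^{1/2}$ from $\frac12$.

%======================================================================
\section{Discussion}
\label{sec:disc}
%======================================================================

For Daubechies wavelets, the curvature caused by sampling never obstructs identification. It lowers every local slope but makes that slope more sensitive to $H$. The mean-only calibrated LEAF estimator therefore needs no identification hypothesis, and one scoring step recovers the full benefit of covariance weighting. Under contamination, an ordinate that is additive over independent components removes the asymptotic bias altogether.

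The results have limits. As in the earlier theorem, the levels are fixed and $\bmu_N$ and $\bSigma_N$ are the exact moments, so the Monte Carlo error of a calibration bank is not included. The sign question of Remark~\ref{rem:gls} is open. Model \eqref{eq:model} excludes contamination that depends on the path. We report no simulations and make no efficiency claim for $\HCF$, whose variance on clean data may be much larger than that of $\HCAL$. Finally, the estimator of Theorem~\ref{thm:minimax}(a) uses the bounds $p$ and $\alpha$ and is defined by an infinite-dimensional minimization. A fast version that adapts to these bounds would be useful.

\appendix

\section{Proofs}

We use three known results about Gaussian variables.

\emph{Gebelein's inequality.} If $(Z,Z')$ is Gaussian with correlation $\rho$, then $|\Cov\{f(Z),g(Z')\}|\le|\rho|\{\Var f(Z)\Var g(Z')\}^{1/2}$. This follows from the Hermite expansion.

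\emph{Decoupling} (Klein et al., 1982). If $(Z_k)$ is a stationary standard Gaussian sequence with $r=\sum_{k\in\mathbb Z}|\E Z_0Z_k|<\infty$, then $\E\prod_{k=1}^n|f(Z_k)|\le\{\E|f(Z_0)|^r\}^{n/r}$. Apply this to $f=e^{\theta g}$ and use Chernoff's bound. If $r\le C$, $\E g(Z_0)=0$ and $\E e^{|g(Z_0)|/C}\le2$, we get
\begin{equation}\label{eq:bern}
P\left\{\Big|\frac1n\sum_{k=1}^ng(Z_k)\Big|>y\right\}\le2e^{-cn\min(y,y^2)} .
\end{equation}

\emph{Central limit theorem} (Arcones, 1994, Theorem~4). If $(\bm Z_k)$ is a stationary Gaussian vector sequence with absolutely summable covariances, and $g(\bm Z_0)$ is centered and square integrable, then $n^{-1/2}\sum_{k\le n}g(\bm Z_k)$ converges to the centered normal law with variance $\sum_{k\in\mathbb Z}\Cov\{g(\bm Z_0),g(\bm Z_k)\}$.

We also use standard score identities. In a smooth nondegenerate Gaussian family with score $S$, a square integrable statistic $T$ has a continuously differentiable mean, with derivative $\E(TS)$. If $T$ depends only on a linear image of the data, $S$ may be replaced by the score of that image. The total variation distance between two members is at most $\frac12\int\|S\|_2$, integrated along the parameter.

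Let $T_N(f)$ be the $N\times N$ Toeplitz matrix with symbol $f$. Norms of symbols refer to $d\omega/2\pi$.

\begin{lemma}[Information bound]\label{lem:info}
For a positive spectral density $f$ with $1/f$ integrable, $T_N(f)^{-1}\le T_N(1/f)$. If $f$ depends on a parameter with derivative $\dot f$, the score $S$ of $N(0,T_N(f))$ satisfies
$$
\E S^2\le\tfrac N2\,\|1/f\|_r\,\|\dot f^2/f\|_{r'},\qquad 1/r+1/r'=1 .
$$
In particular, the score $S_N(h)$ of $N$ increments of $B_h$ satisfies $\E S_N(h)^2\le CN$ on $\cH$.
\end{lemma}

\begin{proof}
The matrix symbol with rows $(f,g)$ and $(g,g^2/f)$ is nonnegative. A Schur complement gives the classical inequality $T_N(g)T_N(f)^{-1}T_N(g)\le T_N(g^2/f)$. Taking $g=1$ gives the first claim. Taking also $g=\dot f$,
$$
2\E S^2=\tr\{T_N(f)^{-1}T_N(\dot f)T_N(f)^{-1}T_N(\dot f)\}\le\tr\{T_N(1/f)T_N(\dot f^2/f)\}.
$$
The last trace is $N$ times the inner product of $\dot f^2/f$ with a Fej\'er mean of $1/f$. Fej\'er means contract every $L^r$ norm, so H\"older's inequality gives the second claim. For the third, use \eqref{eq:spec} with $r=1$ if $h\le\frac38$, $r=2$ if $\frac38<h<\frac12$, and $r=\infty$ if $h\ge\frac12$.
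\end{proof}

\paragraph{Proof of Theorem~\ref{thm:ord}.}
Work under $B_h$. Let $Z_{j,k}=d_{j,k}/\sigma_j(h)$, and let $\bU$ have entries $U_j=n_j^{-1}\sum_k^\circ\IF(Z_{j,k})$, where $\sum^\circ$ runs over interior coefficients. By \eqref{eq:decay}, the bound \eqref{eq:bern} applies to the interior coefficients of each level, uniformly in $h$. Hence $\|\bU\|_r\le C_rN^{-1/2}$ for every finite $r$. The $O(1)$ boundary variables $Z_{j,k}$ are centered Gaussian with bounded variance. All estimates below hold along any sequence $h=h_N\in\cH$, and are therefore uniform.

\emph{Step 1: the pilot.} Fix a level, drop $j$, and write $\widehat\sigma^2/\sigma^2(h)=1+\eta$. We claim that
\begin{equation}\label{eq:pilot}
\eta=\frac1n\sum\nolimits^\circ\phi(Z_k)+o_p(n^{-1/2}),\qquad\|\log(1+\eta)\|_r\le C_rn^{-1/2}.
\end{equation}
For the mean pilot the first statement holds with a remainder $O(1/n)$ in every $L^r$, and $\|\eta\|_r\le C_rn^{-1/2}$.

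For the median pilot, let $\widehat\Phi$ be the empirical distribution function of the $Z_k^2$. Boundary terms change it by $O(1/n)$. Applying \eqref{eq:bern} to $\widehat\Phi\{\nu(1\pm y)\}$ gives $P(|\eta|>y)\le Ce^{-cny^2}$ for $0<y\le\frac12$. We now argue as in Ghosh (1971). For fixed $y$, the variable $\sqrt n\{\widehat\Phi(\nu+y/\sqrt n)-\widehat\Phi(\nu)\}$ has mean tending to $y\Phi_1'(\nu)$. Its variance is $O(n^{-1/2})$ by Gebelein's inequality. It is monotone in $y$, so it converges in probability uniformly on compact sets of $y$. By \eqref{eq:lower}, the interior $Z_k^2$ have no ties almost surely, so $\widehat\Phi\{\nu(1+\eta)\}=\frac12+O(1/n)$. Substituting $y=\sqrt n\,\nu\eta$ proves the first statement of \eqref{eq:pilot}.

For both pilots we now have $\|\min(|\eta|,\frac12)\|_r\le C_rn^{-1/2}$ for all $r$. In particular $P(|\eta|\ge\frac12)$ decays faster than any power of $n$. For large $n$, at least $n/4$ interior values $Z_k^2$ lie on each side of the sample median. The absolute logarithm of that median is therefore at most $4n^{-1}\sum^\circ|\log Z_k^2|$. The sample mean is at least half the sample median and has bounded moments. Thus $\|\log(1+\eta)\|_{2r}\le C_r$ for both pilots, and
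$$
\|\log(1+\eta)\|_r\le2\|\min(|\eta|,\tfrac12)\|_r+C_rP(|\eta|\ge\tfrac12)^{1/(2r)}\le C_rn^{-1/2}.
$$

\emph{Step 2: expansion of the ordinate.} For finite $\lambda$ we have $Y-m(h)=\Psi(\eta)$, where $\Psi(t)=n^{-1}\sum_k\log_2\{Z_k^2+\lambda(1+t)\}$. Here $\Psi'(0)\to w/\log2$ in probability, and $|\Psi''|\le4/\log2$ on $[-\frac12,\frac12]$. With \eqref{eq:pilot} this gives $Y-m(h)-b-U=o_p(n^{-1/2})$.

Also $|\Psi(\eta)-\Psi(0)|\le|\log_2(1+\eta)|$, and $\|\Psi(0)-b\|_r\le C_rn^{-1/2}$ by \eqref{eq:bern}. So $\sqrt n$ times the remainder is bounded in every $L^r$. For $\lambda=\infty$ both facts follow directly from \eqref{eq:pilot}. Uniform integrability yields
\begin{equation}\label{eq:L4}
\sup_{h\in\cH}\|\bY-\bm m(h)-b\bone-\bU\|_4=o(N^{-1/2}).
\end{equation}
Since $\E\bU=0$, the expansion of $\bmu_N$ follows.

\emph{Step 3: derivative of the mean.} Gaussian integration by parts gives $\frac12\E\{(Z^2-1)\log(Z^2+\lambda)\}=1-w$. For both pilots $\frac12\E\{(Z^2-1)\phi(Z)\}=1$; for the median, differentiate $P(e^\theta Z^2\le\nu)$ at $\theta=0$. Hence
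\begin{equation}\label{eq:herm}
\tfrac12\E\{(Z^2-1)\IF(Z)\}=1/\log2 .
\end{equation}
By \eqref{eq:L4} and Lemma~\ref{lem:info}, $\bmu_N'=\E(\bY S_N)=\E(\bU S_N)+o(1)$. The score of one interior coefficient is $\frac12(Z_{j,k}^2-1)m_j'(h)\log2$. So \eqref{eq:herm} gives $\E\{\IF(Z_{j,k})S_N\}=m_j'(h)$, and $\bmu_N'\to\bm m'$.

\emph{Step 4: covariance and normality.} Group the interior coefficients into blocks of $2^{j_K}$ time units. The blocks form a stationary Gaussian vector sequence with covariances $O(k^{-2})$. By Gebelein's inequality, $N\Cov\bU$ converges uniformly to a matrix $V(h)$. This matrix is a uniformly convergent series of continuous functions of $h$. The central limit theorem above and the Cram\'er--Wold device give $\sqrt N\bU\Rightarrow N_K(0,V(h))$ for fixed $h$. By \eqref{eq:L4}, both conclusions transfer to $\bY$.

By \eqref{eq:herm}, the projection of $\IF(Z)$ on the second Wiener chaos is $(Z^2-1)/\log2$. A Gaussian quadratic form with matrix $A$ and covariance $\Gamma\ge cI$ has variance $2\tr(A\Gamma A\Gamma)\ge2c^2\tr A^2$. Orthogonality of the chaoses and \eqref{eq:lower} therefore give, for any row vector $a$,
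$$
\Var(a\bU)\ge\frac1{(\log2)^2}\Var\Big(\sum_j\frac{a_j}{n_j}\sum\nolimits_k^\circ Z_{j,k}^2\Big)\ge\frac{c|a|^2}N .
$$
Thus $V\ge cI$.

\emph{Step 5: derivative of the covariance.} By \eqref{eq:L4}, Lemma~\ref{lem:info} and H\"older's inequality,
$$
\bSigma_N'=\E\{(\bY-\bmu_N)(\bY-\bmu_N)^\top S_N\}=\E(\bU\bU^\top S_N)+o(N^{-1/2}).
$$
Take two distinct interior coefficients with covariance $\gamma$ and standardized values $Z,Z'$. By \eqref{eq:lower}, their score is $a_0+a_1Z^2+a_2Z'^2+a_3ZZ'$ with bounded coefficients and $|a_3|\le C(|\gamma|+|\partial_h\gamma|)$. Since $\IF$ is centered, Gebelein's inequality applies to the first three terms, and
$$
|\E\{\IF(Z)\IF(Z')S_N\}|\le C(|\gamma|+|\partial_h\gamma|).
$$
Terms in which the two coefficients coincide are bounded. By \eqref{eq:decay} the sum over all pairs is $O(N)$. Hence $\E(\bU\bU^\top S_N)=O(1/N)$ and $N\bSigma_N'=o(\sqrt N)$. \qed

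\paragraph{Proof of Theorem~\ref{thm:root}.}
\emph{Step 1: part (a).} By Theorem~\ref{thm:mono} and compactness, $q\bm m'(h)\ge2+c$ on $\cQ\times\cH$. By Theorem~\ref{thm:ord}, for $N\ge N_0$,
\begin{equation}\label{eq:steep}
q\bmu_N'(h)>2\quad\text{and}\quad|\bmu_N'(h)|\le C\qquad(q\in\cQ,\ h\in\cH).
\end{equation}
A root satisfies
\begin{equation}\label{eq:rootid}
q_N(\widehat h)\beps_N=q_N(\widehat h)\{\bmu_N(\widehat h)-\bmu_N(H)\}.
\end{equation}
By \eqref{eq:steep}, the right side has modulus at least $2|\widehat h-H|$. For fixed weights, \eqref{eq:steep} also makes $G_N$ strictly decreasing.

\emph{Step 2: the weights.} Let $q,q'$ minimize over $\cQ$ the quadratic forms of symmetric matrices $A,A'\ge cI$. Adding their first-order conditions gives $(q-q')A(q-q')^\top\le q'(A-A')(q'-q)^\top$. Hence $|q-q'|\le C\|A-A'\|$. By Theorem~\ref{thm:ord}, the covariance weights converge uniformly to a continuous limit and have Lipschitz constant $L_N=o(\sqrt N)$. The same is trivially true of fixed weights.

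\emph{Step 3: existence and uniqueness.} We have $\beps_N=O_p(N^{-1/2})$ and
$$
G_N(h_-)\ge2(H-h_-)-C|\beps_N|,\qquad G_N(h_+)\le-2(h_+-H)+C|\beps_N|.
$$
So a root exists with probability tending to one. If $h_1\ne h_2$ are both roots, then
$$
q_N(h_2)\{\bmu_N(h_1)-\bmu_N(h_2)\}=\{q_N(h_1)-q_N(h_2)\}\{\bY-\bmu_N(h_1)\}.
$$
By \eqref{eq:steep} and part (a), this forces $2\le L_N|\bY-\bmu_N(h_1)|\le CL_N|\beps_N|$. The probability of that event tends to zero.

\emph{Step 4: representations.} Part (a) gives $\HCAL-H=O_p(N^{-1/2})$. Since $\bmu_N'\to\bm m'$ uniformly,
$$
\bmu_N(\HCAL)-\bmu_N(H)=\bm m'(H)(\HCAL-H)+o_p(N^{-1/2}).
$$
Substitute this in \eqref{eq:rootid} and use $q_N(\HCAL)\to q$ in probability and $2s_N(H)\to q\bm m'(H)>2$. This proves (b).

For (c), the vectors $\bone$ and $\bm m'(h)$ are linearly independent by Theorem~\ref{thm:mono}. So $q_N^\ast(\HCAL)$ converges in probability to the minimizer $q^\ast$ of $aV(H)a^\top$ subject to $a\bone=0$ and $a\bm m'(H)=1$. The last display then gives $\widetilde H-H=q^\ast\beps_N+o_p(N^{-1/2})$. \qed

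\paragraph{Proof of Theorem~\ref{thm:cf}.}
Choose $\cH$ to contain $H$. We first show that for measurable $g$ with $|g|\le1$,
\begin{equation}\label{eq:var}
\Var\Big\{\frac1n\sum_tg(D_{j,t})\Big\}\le\frac CN,
\end{equation}
where $C$ depends only on $\cH$. If $|t-t'|>24$, the contamination terms in $D_{j,t}$ and $D_{j,t'}$ are independent. Integrating them out leaves the covariance of two bounded functions of the Gaussian parts. By Gebelein's inequality and \eqref{eq:decay}, it is at most $C|t-t'|^{-2}$ in modulus. This proves \eqref{eq:var}.

The function $u\mapsto\E\min(u^2D_{3,t}^2,4)$ is continuous and strictly increasing, and its empirical version is nondecreasing. So \eqref{eq:var} gives $\widehat u\to u_\ast$ in probability. Choose $u_1>u_\ast$ such that $\varphi_j\ge\frac13$ on $[0,u_1]$ for all $j$. On that interval,
$$
\Big|\log\max(\widehat\varphi_j,\tfrac14)-\log\varphi_j-\frac{\widehat\varphi_j-\varphi_j}{\varphi_j}\Big|\le C(\widehat\varphi_j-\varphi_j)^2 .
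$$
By \eqref{eq:var} and Fubini's theorem, $\int_0^{u_1}(\widehat\varphi_j-\varphi_j)^2=O_p(1/N)$. By the Cauchy--Schwarz inequality, replacing $\widehat u$ by $u_\ast$ in the average of the linear term costs $o_p(N^{-1/2})$. Hence
$$
Y_j^{\rm CF}=-\frac1{\widehat u}\int_0^{\widehat u}\log\varphi_j(u)\,du+\overline\zeta_j+o_p(N^{-1/2}).
$$
By Lemma~\ref{lem:fact}, the first term is $v\widehat u^2x^j/6$ plus a linear combination of $2^j$ and $1$. The contrast $q_1-xq_0$ annihilates it for every value of $\widehat u\le u_1$. Therefore
\begin{align*}
(q_1-xq_0)\bY^{\rm CF}&=(q_1-xq_0)\overline{\bm\zeta}+o_p(N^{-1/2}),\\
q_0\bY^{\rm CF}&=\tfrac16v\widehat u^2(x-1)(x-2)+O_p(N^{-1/2}).
\end{align*}
If $H=\frac12$, then $x=2$, and the second line proves the claim. Otherwise the ratio of the two lines equals $4^{\HCF}-x$ with probability tending to one, and the delta method gives the representation.

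For normality, write $\xi_t$ and $o_t$ as quantile transforms of independent standard normal variables. Then $(\zeta_{j,t})_j$ is a bounded function of a finite window of these variables and of the second differences of $B_H$. That Gaussian vector sequence has summable covariances by \eqref{eq:decay}, so the central limit theorem above applies.

For nondegeneracy, regard $T=(q_1-xq_0)\overline{\bm\zeta}$ as a fixed statistic and vary only the Hurst exponent. By Lemma~\ref{lem:fact}, the derivative of its mean at $H$ is $\frac16vu_\ast^2x(x-1)(x-2)\log4\ne0$. This derivative equals $\E(TS_N)$, so Lemma~\ref{lem:info} shows that $N\Var T$ is bounded away from zero. \qed

\paragraph{Proof of Theorem~\ref{thm:minimax}(a).}
We fit characteristic functions by minimum distance, as Neumann and Reiss (2009) do for L\'evy processes. For $g=(g_0,\dots,g_3)$ and $\rho>0$ put
$$
\|g\|_{(\rho)}^2=\sum_{j=0}^3\int_0^\infty g_j(u)^2\,\frac{\rho\,du}{1+\rho^2u^2}.
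$$
Primes in this proof denote quantities of a second model in $\mathcal P(p)$. Steps 1 and 2 show that, for $d>0$,
\begin{equation}\label{eq:mod}
\|\varphi-\varphi'\|_{(\sqrt v)}\le d\ \Longrightarrow\ |H-H'|\le C\kappa(d),\qquad
\kappa(d)=d+\min\Big\{\frac{\delta p}{\log(e+p/d)},\frac d\delta\Big\}.
\end{equation}
By rescaling both models we may take $v=1$. We may also assume that $d$ is below a small constant, since otherwise \eqref{eq:mod} is trivial.

\emph{Step 1: a good frequency.} Put $\gamma=\alpha^8/8$. The function $\Pi=|\varphi_\xi\varphi_o\varphi_\xi'\varphi_o'|^2$ is the characteristic function of a variable $T$ with $P(T=0)\ge8\gamma$. For $U\ge1$,
$$
\frac2U\int_0^U\Pi\ \ge\ \frac2U\int_0^U\Big(1-\frac uU\Big)\Pi(u)\,du=\E\,\frac{2(1-\cos UT)}{U^2T^2}\ \ge\ 8\gamma,
$$
where the fraction equals one at $T=0$. Since $\Pi\le1$, the set $\{u\in[\gamma U,U]:\Pi(u)\ge\gamma\}$ has measure at least $2\gamma U$. It therefore contains a point $u$ with $\sum_j\{\varphi_j(u)-\varphi_j'(u)\}^2\le Ud^2/\gamma$.

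At this point each of the four characteristic functions in $\Pi$ has modulus at least $\sqrt\gamma$. Lemma~\ref{lem:fact} gives $\varphi_j(u)\ge ce^{-32U^2}$, and so $|\varphi_j'(u)/\varphi_j(u)-1|\le Cde^{33U^2}$. Write
$$
\psi_j=-2u^{-2}\log\varphi_j(u)=x^j+a2^j+a_0,\qquad
\psi_j'=-2u^{-2}\log\varphi_j'(u)=v'x'^j+a'2^j+a_0',
$$
where $a=-4u^{-2}\log|\varphi_\xi(u)|$, and similarly for $a'$. We have $|\varphi_\xi(u)|\ge\max(1-2p,\sqrt\gamma)$, and the same for $\varphi_\xi'$. Hence, whenever $de^{33U^2}$ is small enough,
\begin{equation}\label{eq:psi}
|\psi_j-\psi_j'|\le Cde^{33U^2},\qquad 0\le a,a'\le Cp/U^2 .
\end{equation}

\emph{Step 2: two choices of $U$.} Put $A=x-1\ge c$, $A'=v'(x'-1)$, $B=A(x-2)$ and $B'=A'(x'-2)$. Take $U=1$ and apply $q_0$ and $q_1$ in \eqref{eq:psi}. This gives
$$
|B-B'|+|xB-x'B'|\le Cd .
$$
Now $B(x-x')=(xB-x'B')-x'(B-B')$ and $|B|\asymp\delta$. Hence $\delta|H-H'|\le Cd$.

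Next take $U^2=1+\log(e+p/d)/66$, and put $\tau=p/\log(e+p/d)$. Then $de^{33U^2}=e^{33}d(e+p/d)^{1/2}$. This is at most $C\sqrt d$, so \eqref{eq:psi} applies, and it is also at most $C(d+\tau)$. Since $\psi_1-\psi_0=A+a$ and $\psi_1'-\psi_0'=A'+a'$, we get $|A-A'|\le C(d+\tau)$.

The function $y/\log(e+y)$ is increasing, so $\tau\le1/\log(e+1/d)$. For small $d$ it follows that $A'\ge A/2$. The identity
$$
A'(x'-x)=(B'-B)+(A-A')(x-2)
$$
then gives $|H-H'|\le C(d+\delta\tau)$. The two bounds prove \eqref{eq:mod}.

\emph{Step 3: the estimator.} Let $\widehat\rho$ be the empirical quantile of order $\alpha^6/2$ of the $|D_{0,t}|$. The Gaussian part of $D_{0,t}$ has variance $v$, so $P(|D_{0,t}|\le y\sqrt v)\le y$. Its six contamination terms all vanish with probability at least $\alpha^6$, so $P(|D_{0,t}|\le2\sqrt v)\ge0.9\alpha^6$. By \eqref{eq:var} and Chebyshev's inequality, the event
$$
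\mathcal E=\{\alpha^6\sqrt v/4\le\widehat\rho\le2\sqrt v\}
$$
has probability at least $1-C/N$.

The norms $\|\cdot\|_{(\rho)}$ are equivalent norms on a separable space. Fix a sequence of models in $\mathcal P(p)$ whose vectors $\varphi'$ are dense among those of the class. Select the first one that minimizes $\|\widehat\varphi-\varphi'\|_{(\widehat\rho)}$ to within $N^{-1/2}$, and let $\widehat H$ be its exponent. On $\mathcal E$ the norms with $\rho=\widehat\rho$ and $\rho=\sqrt v$ agree up to constant factors. So, with $C\ge1$,
$$
\|\varphi-\varphi'\|_{(\sqrt v)}\le d:=C\{\|\widehat\varphi-\varphi\|_{(\sqrt v)}+N^{-1/2}\},
$$
and $\E d^2\le C/N$ by \eqref{eq:var}. The ratio $\kappa(d)/d$ is nonincreasing, and $\kappa(N^{-1/2})=r_N(H,p)$. Thus \eqref{eq:mod} gives $|\widehat H-H|\le C\sqrt N\,d\,r_N(H,p)$ on $\mathcal E$. Off $\mathcal E$ the error is at most one. Taking second moments completes the proof. \qed

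\paragraph{Proof of Theorem~\ref{thm:minimax}(b) and (c).}
Let $\delta=|H_0-\frac12|$ and $\Delta=\min\{\delta\tau_N(p),1/(\delta\sqrt N)\}$. Fix $C_0\ge100$ with $[\frac12-2/C_0,\frac12+2/C_0]\subset\cH$. Let $c_\ast\le\frac14$ be a small constant, on which the constants $C$ below do not depend.

If $\Delta\le C_0N^{-1/2}$, take two uncontaminated models with $\sigma=1$ and $|H_1-H_0|=c_\ast N^{-1/2}$. By Lemma~\ref{lem:info} their distance is at most $Cc_\ast$, which proves (b) in this case. From now on $\Delta>C_0N^{-1/2}$, so $0<\delta<1/C_0$ and $r_N(H_0,p)\le2\Delta$.

\emph{Step 1: trading a change of exponent for white noise.} Put
$$
\epsilon=c_\ast\Delta/\delta\le c_\ast\tau_N(p),\qquad z_0=H_0-\tfrac12,\qquad z_1=\frac{z_0}{1-\epsilon},\qquad H_1=\tfrac12+z_1 .
$$
Then $c_\ast\Delta\le|H_1-H_0|\le2c_\ast\Delta$ and $|z_1|\le2\delta\le1/50$, and $H_1\in\cH$. Let $f=(1-\epsilon)f_{H_1}$. Since $f_{1/2}=1$ and $(1-\epsilon)z_1=z_0$,
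$$
f+\epsilon-f_{H_0}=z_0\int_0^1\left(\dot f_{1/2+tz_1}-\dot f_{1/2+tz_0}\right)dt,
$$
where $\dot f_h=\partial_hf_h$. By \eqref{eq:spec} and $\delta\Delta\le N^{-1/2}$, this is at most $Cc_\ast N^{-1/2}\ell^2|\omega|^{-1/25}$ in modulus. Every density on the segment from $f_{H_0}$ to $f+\epsilon$ is at least $c|\omega|^{1/25}$. Lemma~\ref{lem:info} with $r=2$ bounds the information along this segment by $Cc_\ast^2$. Hence
\begin{equation}\label{eq:tv}
d_{\rm TV}\{N(0,T_N(f_{H_0})),\,N(0,T_N(f+\epsilon))\}\le Cc_\ast\le\tfrac14 .
\end{equation}

\emph{Step 2: imitating white noise by rare jumps.} We match moments, a familiar device for independent Gaussian mixtures (Cai and Low, 2011). By \eqref{eq:spec}, $\|1/f\|_2\le Q$ for a constant $Q$. Put $L=\lceil\log_2(e+p\sqrt N)\rceil+1$ and $a=(eQL)^{-1/2}$. The Lagrange weights for extrapolation to $0$ from the nodes $1^2,\dots,L^2$ are
$$
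w_l=\prod_{i\le L,\ i\ne l}\frac{i^2}{i^2-l^2},\qquad |w_l|=\frac{2(L!)^2}{(L-l)!\,(L+l)!}\le2 .
$$
They satisfy $\sum_lw_l=1$ and $\sum_lw_ll^{2r}=0$ for $1\le r<L$.

Let $\Lambda$ be the signed measure with mass $\epsilon w_l/(2a^2l^2)$ at each of the points $\pm la$, $1\le l\le L$. Its total variation is at most $4\epsilon/a^2=4eQL\epsilon$, which is at most $p$ for small $c_\ast$. Its moments $\Lambda_k=\int y^k\Lambda(dy)$ satisfy
$$
\Lambda_2=\epsilon,\qquad\Lambda_k=0\quad(1\le k\le2L,\ k\ne2),\qquad|\Lambda_k|\le p(La)^k .
$$
Write $\Lambda=\Lambda^+-\Lambda^-$ for the Jordan decomposition, and $\mathrm{CP}(\cdot)$ for the compound Poisson law with a given L\'evy measure. Model 0 has exponent $H_0$, $\sigma^2=1$ and jumps $\mathrm{CP}(\Lambda^-)$. Model 1 has exponent $H_1$, $\sigma^2=1-\epsilon$ and jumps $\mathrm{CP}(\Lambda^+)$. Neither has outliers, and both belong to $\mathcal P(p)$.

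\emph{Step 3: interpolation.} Let $g$ be the density of $N(0,T_N(f))$. For $0\le\theta\le1$, let $P_\theta$ be the convolution of this law with the $N$-fold product of
$$
N(0,(1-\theta)\epsilon)*\mathrm{CP}\{(1-\theta)\Lambda^-+\theta\Lambda^+\}.
$$
Then $P_1$ is the law of the increments in model 1. By \eqref{eq:tv}, $P_0$ is within $\frac14$ of their law in model 0. With $\bm e_t$ the coordinate vectors, define
$$
\mathcal Lg(\bm z)=\sum_{t=1}^N\left[\int\{g(\bm z-y\bm e_t)-g(\bm z)\}\Lambda(dy)-\frac\epsilon2\,\partial_t^2g(\bm z)\right].
$$
Fourier transformation shows that the $\theta$-derivative of the density of $P_\theta$ is $\mathcal Lg$ convolved with the same product law. Convolution with a probability measure contracts $L^1$, so $2d_{\rm TV}(P_0,P_1)\le\int|\mathcal Lg|$.

Let $\Omega=T_N(f)^{-1}$ and $\bm V=\Omega\bm z$, which has covariance $\Omega$ under $g$. In $L^2(g)$,
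$$
\frac{g(\bm z-y\bm e_t)}{g(\bm z)}=e^{yV_t-y^2\Omega_{tt}/2}=\sum_{k\ge0}\frac{y^k}{k!}\,{:}V_t^k{:},
$$
where the Wick powers satisfy $\E({:}V_t^k{:}\ {:}V_{t'}^{k'}{:})=k!\,\Omega_{tt'}^k\mathbf 1\{k=k'\}$. Also $\partial_t^2g/g={:}V_t^2{:}$. The moment conditions remove all terms of order $k\le2L$ from $\mathcal Lg/g$. Thus
$$
\Big(\int|\mathcal Lg|\Big)^2\le\int\frac{(\mathcal Lg)^2}{g}=\sum_{k>2L}\frac{\Lambda_k^2}{k!}\sum_{t,t'}\Omega_{tt'}^k .
$$
By Lemma~\ref{lem:info}, $0\le\Omega\le T_N(1/f)$. Hence $|\Omega_{tt'}|\le\|1/f\|_1\le Q$ and $\tr\Omega^2\le\tr T_N(1/f)^2\le NQ^2$. So $\sum_{t,t'}|\Omega_{tt'}|^k\le NQ^k$ for $k\ge2$. Using $QL^2a^2=L/e$ and $k!\ge(k/e)^k$, we obtain
$$
\Big(\int|\mathcal Lg|\Big)^2\le Np^2\sum_{k>2L}\Big(\frac Lk\Big)^k\le Np^24^{-L}\le\frac14 .
$$
Therefore $d_{\rm TV}(P_0,P_1)\le\frac14$, and the two models are within $\frac12$. The two error probabilities of any test between them sum to at least $\frac12$, which completes (b).

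\emph{Step 4: part (c).} By (a) and (b), the minimax error is of order $\sup_{H\in\cH}r_N(H,p)$. The minimum in $r_N$ is at most the geometric mean $N^{-1/4}\tau_N^{1/2}$ of its two terms, with equality at $\delta=(\tau_N\sqrt N)^{-1/2}$. If no $H\in\cH$ has this value of $\delta$, then $\tau_N\sqrt N\le C$, and both sides of (c) are of order $N^{-1/2}$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abry, P. and Veitch, D. (1998). Wavelet analysis of long-range-dependent traffic. \emph{IEEE Trans. Inform. Theory} 44, 2--15.

Achard, S. and Coeurjolly, J.-F. (2010). Discrete variations of the fractional Brownian motion in the presence of outliers and an additive noise. \emph{Stat. Surv.} 4, 117--147.

Arcones, M. A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. \emph{Ann. Probab.} 22, 2242--2274.

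Bibinger, M. and Sonntag, M. (2023). Testing for jumps in processes with integral fractional part and jump-robust inference on the Hurst exponent. arXiv:2305.01751.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.} 38, 100--145.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.

Coeurjolly, J.-F. (2008). Hurst exponent estimation of locally self-similar Gaussian processes using sample quantiles. \emph{Ann. Statist.} 36, 1404--1434.

Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A. B. (2021). Adaptive robust estimation in sparse vector model. \emph{Ann. Statist.} 49, 1347--1377.

Daubechies, I. (1992). \emph{Ten Lectures on Wavelets}. SIAM, Philadelphia.

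Ghosh, J. K. (1971). A new proof of the Bahadur representation of quantiles and an application. \emph{Ann. Math. Statist.} 42, 1957--1961.

Gloter, A. and Hoffmann, M. (2007). Estimation of the Hurst parameter from discrete noisy data. \emph{Ann. Statist.} 35, 1947--1974.

Gouri\'eroux, C., Monfort, A. and Renault, E. (1993). Indirect inference. \emph{J. Appl. Econometrics} 8, S85--S118.

Guerrier, S., Skaloud, J., Stebler, Y. and Victoria-Feser, M.-P. (2013). Wavelet-variance-based estimation for composite stochastic processes. \emph{J. Amer. Statist. Assoc.} 108, 1021--1030.

Jacod, J. and Reiss, M. (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. \emph{Ann. Statist.} 42, 1131--1144.

Klein, A., Landau, L. J. and Shucker, D. S. (1982). Decoupling inequalities for stationary Gaussian processes. \emph{Ann. Probab.} 10, 702--708.

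Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Kouamo, O., L\'evy-Leduc, C. and Moulines, E. (2013). Central limit theorem for the robust log-regression wavelet estimation of the memory parameter in the Gaussian semi-parametric context. \emph{Bernoulli} 19, 172--204.

Lakmini, V. and Vidakovic, B. (2026). LEAF: Calibrated and robust wavelet estimation of the Hurst exponent. arXiv:2611.28538.

Mies, F. and Podolskij, M. (2022). Estimation of mixed fractional stable processes using high-frequency data. arXiv:2208.07453.

Moulines, E., Roueff, F. and Taqqu, M. S. (2007). On the spectral density of the wavelet coefficients of long-memory time series with application to the log-regression estimation of the memory parameter. \emph{J. Time Series Anal.} 28, 155--187.

Neumann, M. H. and Reiss, M. (2009). Nonparametric estimation for L\'evy processes from low-frequency observations. \emph{Bernoulli} 15, 223--248.

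Szymanski, G. (2022). Optimal estimation of the rough Hurst parameter in additive noise. arXiv:2205.13035.

Vidakovic, B. (2026). Hurst exponent estimation with quantum wavelets. arXiv:2611.24882.

\endgroup
\end{document}
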